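# The Capacity of Attractor Networks for Manifolds Decays as a Power of the Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many $D$-dimensional manifolds an optimally trained recurrent network can store when each manifold is represented by $p$ fixed points. For the place-cell network, Battista and Monasson predicted that the number of manifolds per neuron decays only as $(\log p)^{-D}$. We first prove that this network has a sharp capacity, given by a Gaussian projection problem on a single manifold. We then show that the capacity is of order $1/\log p$ for $D=1$, of order $p^{-1/2}(\log p)^{1/4}$ for $D=2$, and of order $p^{-2(D-1)/(3D-2)}$ for $D\ge3$. The logarithmic law therefore has the right order on the circle and is false in every higher dimension. Capacity is limited by the number of modes of crosstalk that a neuron must cancel along the boundary of its place field.

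## Introduction

A recurrent network can represent a continuous variable by a family of fixed points that samples a manifold, called a map. All maps share one weight matrix, so sampling each map more finely leaves room for fewer maps. We study this trade-off in the model of [1].

Let $\mathbb T=\mathbb R^D/\mathbb Z^D$. Let $\chi_x$ be the indicator of the ball of radius $r$ around $x$, let $\phi$ be the volume of this ball, and put $f_x=\chi_x-\phi\in L^2(\mathbb T)$. There are $N$ neurons and $L$ maps. In map $\ell$, neuron $i$ has a place field centred at $c_i^\ell$, and $p$ positions $x^{\ell\mu}$ are to be stored. The activity patterns are $\sigma_i^{\ell\mu}=\chi_{x^{\ell\mu}}(c_i^\ell)$. A matrix $W$ stores the maps with stability $\kappa$ if

$$(2\sigma_i^{\ell\mu}-1)\sum_{j\ne i}W_{ij}\sigma_j^{\ell\mu}\ \ge\ \kappa\qquad\text{for all }i,\ell,\mu.\tag{1}$$

Let $\Sigma_\ell$ be the $p\times p$ Gram matrix of the functions $f_{x^{\ell\mu}}$, and let $\lambda_\ell$ be its least eigenvalue. Our assumptions are:

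1) $D\ge1$, $0<r<1/2$ and $p\ge2$ are fixed while $N\to\infty$, and $L=\lfloor\alpha N\rfloor$.

2) All centres and positions are independent and uniform on $\mathbb T$.

3) $W$ has zero diagonal and rows of unit norm, and is otherwise arbitrary.

4) Only when $D=1$, the positions of a map are redrawn until $\lambda_\ell\ge1/\log N$.

Assumptions 1–3 are the setting of [1]. Assumption 4 affects a vanishing fraction of the maps. Without it, on the circle, the expected number of pairs of patterns that differ in exactly one neuron is of order one, and such a pair cannot be stored with $\kappa>0$.

The capacity $\alpha_c(p)$ is the load at which the best achievable stability vanishes. The main prediction of [1] is

$$\alpha_c(p)\sim A(D)\,\phi^{-(D-1)}(\log p)^{-D}\qquad(p\to\infty).\tag{2}$$

It rests on an approximation that was expected to become exact for large $p$.

We will express the capacity through a problem with one neuron, centred at $0$, and one map. Draw $x_1,\dots,x_p$ independently and uniformly. Set $y_\mu=1$ if $|x_\mu|<r$ and $y_\mu=-1$ otherwise. Let $\xi$ be independent white noise on $\mathbb T$, and define

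$$e(b,\kappa)=\min\Big\{\|u\|^2:\ u\in L^2(\mathbb T),\ \ y_\mu\big(\langle\xi+u,f_{x_\mu}\rangle+b\big)\ge\kappa\ \text{ for all }\mu\Big\},\qquad K(p)=\inf_{b\in\mathbb R}\mathbb E\,e(b,0).\tag{3}$$

Here $\xi$ represents crosstalk from the other maps, and $u$ is the cheapest correction to it. Only finitely many functions are involved, so $\xi$ may be treated as a standard Gaussian vector in any finite-dimensional space containing them.

We write $\circ$ for the entrywise product, and "w.h.p." for "with probability tending to one". Positive constants $c,C$ may change from line to line.

**Theorem 1 (Sharp capacity).** *The capacity is $\alpha_c(p)=1/K(p)$, in the following sense.*

*(a) If $\alpha K(p)<1$, there is $\kappa>0$ such that w.h.p. some $W$ satisfies (1).*

*(b) If $\alpha K(p)>1$, then w.h.p. no $W$ satisfies (1), even with $\kappa=0$.*

**Proof.** Constants in this proof may depend on $D,r,p,\alpha$. Fix a neuron $i$ and put $n=N-1$. The *type* of a map is the list of its positions relative to $c_i^\ell$. It determines $\Sigma_\ell$ and the labels $y_{\ell\mu}=2\sigma_i^{\ell\mu}-1$.

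Let $A$ be the $pL\times n$ matrix of activities of the other neurons, and let $Z=A-\phi\mathbf 1\mathbf 1^\top$. Given the types, the blocks $Z_{\ell j}\in[-1,1]^p$ are independent and centred, with covariance $\Sigma_\ell$. Let $G$ be the matrix with independent centred Gaussian blocks of the same covariances. Write $\Sigma=\operatorname{diag}(\Sigma_\ell)$, and define the total violation

$$V_{b,\kappa}(w)=\sum_{\ell,\mu}\Big(\kappa-y_{\ell\mu}\big((Zw)_{\ell\mu}/\sqrt n+b\big)\Big)_+ .$$

Define $V^G_{b,\kappa}$ in the same way from $G$. The actual input $Aw/\sqrt n$ corresponds to $b=\phi\langle\mathbf 1,w\rangle/\sqrt n$.

*Step 1: the small eigenvalues.* Let $D\ge2$, and let $\eta$ be the least distance between two positions $x_1,\dots,x_p$ of a map. We show that its least eigenvalue satisfies $\lambda\ge c\eta$.

Take $F=\sum v_\nu f_{x_\nu}$ with $\|v\|=1$, and choose $\mu$ with $|v_\mu|\ge p^{-1/2}$. For a unit vector $\omega$ and small $s$, consider the segment $\{x_\mu+\rho\omega:|\rho-r|\le s\}$. If it meets the sphere of radius $r$ around $x_\mu+h$, where $|h|\ge\eta$, then $\langle\omega,h/|h|\rangle$ lies in a fixed interval of length at most $3s/\eta$. This holds for a fraction at most $C\sqrt{s/\eta}$ of directions.

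With $s=c\eta$, half of the segments therefore meet no other sphere. On each of these, $F$ is constant on both halves and jumps by $v_\mu$ in the middle. Hence $\|F\|^2\ge c\eta$.

It follows that $\mathbb P(\lambda\le t)\le Ct^2$ and $\mathbb E[\lambda^{-1};\lambda<t]\le Ct$. By Markov's inequality, w.h.p.

$$\min_\ell\lambda_\ell\ge n^{-0.55},\qquad\#\{\ell:\lambda_\ell\le n^{-1/3}\}\le n^{0.4},\qquad\sum_{\lambda_\ell<(\log n)^{-4}}\lambda_\ell^{-1}\le\frac n{(\log n)^3}.\tag{4}$$

This event is the same for every neuron.

When $D=1$, the $2p$ endpoints of the balls are almost surely distinct, so $F$ has a jump and $\lambda>0$. Assumption 4 thus conditions on an event of probability $1-o(1)$. It leaves the laws of large numbers below unchanged and makes (4) automatic.

*Step 2: Gaussian patterns.* We use the Gaussian min-max theorem [2,3]. Let the matrix $\mathcal G$ and the vectors $g,h$ have independent standard Gaussian entries, and let $\psi$ be continuous. With $w,z$ ranging over compact sets, put

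$$\Phi=\min_w\max_z\ \langle z,\mathcal Gw\rangle+\psi(w,z),\qquad\Phi'=\min_w\max_z\ \|w\|\langle g,z\rangle+\|z\|\langle h,w\rangle+\psi(w,z).$$

Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$.

Condition on the types. Write $V^G_{b,\kappa}$ as a maximum over $a\in[0,1]^{pL}$, and put $\theta=\Sigma^{1/2}(y\circ a)$. The comparison objective is

$$\langle a,\kappa\mathbf 1-by\rangle-\frac{\|w\|}{\sqrt n}\langle g,\theta\rangle-\frac{\langle h,w\rangle}{\sqrt n}\|\theta\|.\tag{5}$$

In these coordinates, problem (3) for map $\ell$ minimizes $\|u_\ell\|^2$ subject to $y_\ell\circ(\Sigma_\ell^{1/2}(g_\ell+u_\ell)+b\mathbf 1)\ge\kappa\mathbf 1$. We prove two statements.

**(G1)** If $\alpha K<1$, there are $b$ and $\kappa>0$ such that w.h.p. $V^G_{b,\kappa}(w)\le1$ for some $w\perp\mathbf 1$ with $\|w\|\le\sqrt n$.

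In problem (3), let $Q$ be the set of points at which every $\chi_{x_\mu}$ takes the same value as at $0$. There are at most $2^p$ such cells, so translation invariance gives $\mathbb E|Q|^{-1}\le2^p$. The function $u_1=2\cdot1_Q/|Q|$ satisfies $\langle u_1,f_{x_\mu}\rangle+2\phi-1=y_\mu$. Adding $\kappa u_1$ to a correction and $\kappa(2\phi-1)$ to $b$ therefore raises every margin by $\kappa$. Since $\mathbb E\|u_1\|^2<\infty$, we can choose $b$ and $\kappa>0$ with $\alpha\,\mathbb Ee(b,\kappa)<1$.

Work in the hyperplane $\mathbf 1^\perp$ and take $w=\sqrt n\,h/\|h\|$. With $u=(u_\ell)$ the optimal corrections, (5) is at most $\|\theta\|(\|u\|-\|h\|)$. By the law of large numbers this is w.h.p. nonpositive for all $a$. The second min-max inequality proves (G1).

**(G2)** If $\alpha K>1$, then w.h.p. $V^G_{b,0}(w)\ge c\sqrt n\|w\|$ for all $w$ and $b$.

By homogeneity take $\|w\|=\sqrt n$. Both $G$ and $Z$ split into $p$ submatrices with independent entries, so w.h.p. their operator norms are at most $C\sqrt n$. Each label occurs at least $cn$ times w.h.p. Thus

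$$V_{b,0}(w),\ V^G_{b,0}(w)\ \ge\ cn|b|-Cn.\tag{6}$$

This settles $|b|>B$, for a constant $B$.

For fixed $b$, the optimality conditions for $u_\ell$ give multipliers $a_\ell\ge0$ with

$$u_\ell=\Sigma_\ell^{1/2}(y_\ell\circ a_\ell),\qquad\|u_\ell\|^2=-\langle y_\ell\circ a_\ell,\ \Sigma_\ell^{1/2}g_\ell+b\mathbf 1\rangle.$$

Let $R_M=\sum_\ell\|u_\ell\|^2\,1\{\|a_\ell\|_\infty\le M\}$. For a large constant $M$, the ratio $R_M/n$ converges in probability to a number greater than $1$. Test (5) with $a_\ell/M$ on the maps counted in $R_M$, and with $0$ on the others. For every $w$ on the sphere, the value is at least $(R_M-\|h\|\sqrt{R_M})/M$, which is at least $c_bn$ w.h.p.

The first min-max inequality gives the bound for this $b$. Since $V^G_{b,0}$ is $pL$-Lipschitz in $b$, a finite cover of $[-B,B]$ proves (G2).

*Step 3: transfer to binary patterns.* Put $\Lambda=(\log n)^{10}$ and $U(t)=\Lambda^{-1}\log(1+e^{\Lambda^2t})$. This function is convex, and

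$$\Lambda t_+\le U(t)\le\Lambda t_++\Lambda^{-1}.$$

Its first three derivatives are $\tilde O(1)$, where $\tilde O$ hides powers of $\log n$. For deterministic $\zeta\in\mathbb R^n$, $b$, $\kappa$ with $\|\zeta\|_\infty,|b|,|\kappa|\le\log n$, define

$$H(w)=\tfrac12\|w-\zeta\|^2+\frac\Lambda{2n}\langle\mathbf 1,w\rangle^2+\sum_{\ell,\mu}U\Big(\kappa-y_{\ell\mu}\big((Zw)_{\ell\mu}/\sqrt n+b\big)\Big).$$

We claim that there is a number $H_*(\zeta,b,\kappa)$ such that, both for $Z$ and with $G$ in its place,

$$\mathbb P\big(|\min H-H_*|>n^{0.9}\big)=O(n^{-10}),\tag{7}$$

uniformly in the parameters. The first two parts of the argument apply to either matrix.

First, the minimizer $w^*$ has small coordinates. Let $w^{(j)}$ minimize $H$ subject to $w_j=0$. Given the types, it is independent of column $j$. The only possibly nonzero entry of $\nabla H(w^{(j)})$ is

$$-\zeta_j+\frac\Lambda n\langle\mathbf 1,w^{(j)}\rangle-\frac1{\sqrt n}\sum_\ell\langle Z_{\ell j},y_\ell\circ U'_\ell\rangle,$$

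where $U'_\ell$ lists the derivatives of the terms of map $\ell$ at $w^{(j)}$. The middle term is $\tilde O(1)$ because $H(w^{(j)})\le H(0)=\tilde O(n)$. The last term is conditionally subgaussian with parameter $C\Lambda$. Strong convexity gives $|w_j^*|\le\|\nabla H(w^{(j)})\|$. So, with probability $1-O(n^{-10})$, $w^*$ lies in a fixed centred cube $\mathcal Q$ of side $\tilde O(1)$.

Second, $\min_{\mathcal Q}H$ concentrates. Deleting map $\ell$ lowers it by at most the loss of that map at the minimizer of the reduced problem. That minimizer is independent of the map, so this loss has $L^q$ norm $\tilde O(1)$ for every fixed $q$. The same bound holds for the martingale differences obtained by revealing the maps, types included, one at a time. By Burkholder's inequality, $\min_{\mathcal Q}H$ is within $\tilde O(\sqrt n)$ of its mean in every $L^q$.

Third, the two means are close. Replace the minimum by $-\beta^{-1}\log\sum_we^{-\beta H(w)}$, summed over a grid of mesh $n^{-3}$ in $\mathcal Q$, with $\beta=n^{1/6}$. The expected error is $\tilde O(n/\beta)$. The third derivatives of this function in the entries of a block $Z_{\ell j}$ are $\tilde O(\beta^2n^{-3/2})$. Given the types, exchange the $Ln$ blocks for Gaussian ones, one at a time. The first two moments agree, so Taylor's formula bounds the total change of the mean by $\tilde O(\beta^2\sqrt n)$. Both errors are $\tilde O(n^{5/6})$, which proves (7).

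*Step 4: proof of (a).* Assume (4). Every further event in this step fails with probability $O(n^{-9})$, so we may finish with a union bound over the neurons.

Take $b,\kappa$ from (G1) and $\zeta=0$. By (G1) and (7), $\min H\le n$ for the binary matrix. Let $d\ge0$ be the vector of summands of $V_{b,\kappa}(w^*)$. Then

$$\|w^*\|^2\le2n,\qquad|\langle\mathbf 1,w^*\rangle|\le n\sqrt{2/\Lambda},\qquad\|d\|_1\le n/\Lambda.$$

We also have $\|d\|_\infty\le C\log n$. Indeed, the minimizer with map $\ell$ deleted has squared norm at most $2n$ and is independent of that map. By Hoeffding's inequality its violations on that map are at most $C\log n$. Restoring the map to the objective cannot increase the map's own loss.

Splitting the maps at $\lambda_\ell=(\log n)^{-4}$ and using (4), we obtain

$$\sum_\ell\|d_\ell\|^2/\lambda_\ell\le Cn/\log n.\tag{8}$$

Set $w=w^*+t\mathbf 1$, with $t$ chosen so that $\phi\langle\mathbf 1,w\rangle/\sqrt n=b$. Then $|t|\le C\Lambda^{-1/2}$, while $\|Z\mathbf 1\|_\infty\le\sqrt n\log n$. Hence $\|w\|\le2\sqrt n$ and $y\circ Aw/\sqrt n\ge(\kappa/2)\mathbf 1-d$.

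We now remove the remaining violations by duality. By the minimax theorem, it suffices to prove

$$\|A^\top(y\circ a)\|\ge c\|a\|_1\qquad\text{for all }a\ge0.\tag{9}$$

Normalize $a$ so that $\theta=\Sigma^{1/2}(y\circ a)$ has norm one. Pairing with $w$ and using (8) gives

$$2\|A^\top(y\circ a)\|\ge\tfrac\kappa2\|a\|_1-C\sqrt{n/\log n}.$$

This proves (9) unless $\|a\|_1\le C\sqrt{n/\log n}$. In that case $\sum_\ell\|\theta_\ell\|\le C\sqrt{n/\log n}$, and it is enough to show $\|A^\top(y\circ a)\|\ge c\sqrt n$.

Let $X$ have the $\lfloor n/2\rfloor$ columns $X_j=\Sigma^{-1/2}(Z_{\cdot,2j-1}-Z_{\cdot,2j})/\sqrt2$. Then $\|A^\top(y\circ a)\|\ge\|X^\top\theta\|$. Given the types, the blocks $X_{\ell j}$ are independent and symmetric, have identity covariance, and satisfy $\|X_{\ell j}\|^2\le C/\lambda_\ell$.

An $m\times m'$ matrix with independent symmetric entries of variance at most $1$ and size at most $M$ has norm at most $C\sqrt{m+m'}+t$, except with probability $(m+m')e^{-ct^2/M^2}$ [4]. Applying this to the $p$ submatrices with fixed $\mu$ gives $\|X\|\le C_1\sqrt n$, where we take $C_1\ge1$.

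Discarding the blocks with $\|\theta_\ell\|<n^{-1/2}$ changes $\theta$ by $o(1)$ and leaves at most $Cn/\sqrt{\log n}$ blocks. So it remains to prove $\|X^\top\theta\|\ge c\sqrt n$ for all unit vectors supported on that many blocks. For a fixed unit $\theta$,

$$\mathbb E\langle X_j,\theta\rangle^2=1,\qquad\mathbb E\langle X_j,\theta\rangle^4\le3+C\sum_\ell\|\theta_\ell\|^4/\lambda_\ell\le Cn^{0.55}.\tag{10}$$

For independent $Y_j\ge0$, the probability that $\sum Y_j$ falls $t$ below its mean is at most $\exp(-t^2/(2\sum\mathbb EY_j^2))$. Hence $\mathbb P(\|X^\top\theta\|^2\le n/8)\le\exp(-cn^{0.45})$. Unit vectors supported on $2n^{0.4}$ blocks have a $1/(10C_1)$-net of size $\exp(Cn^{0.4}\log n)$. All such vectors therefore satisfy $\|X^\top\theta\|\ge\sqrt n/4$.

For a general $\theta$, let $\theta'$ be its restriction to the blocks with $\|\theta_\ell\|^2\le\lambda_\ell$. By (4), $\theta-\theta'$ is supported on at most $2n^{0.4}$ blocks. There are two cases.

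- If $\|\theta'\|\le1/(20C_1)$, the previous bound and the bound on $\|X\|$ give $\|X^\top\theta\|\ge c\sqrt n$.
- Otherwise $\langle X_j,\theta'\rangle$ has variance at least $c$ and, as in (10), fourth moment at most $C$. The rest of $\langle X_j,\theta\rangle$ is independent of it and symmetric. The Paley–Zygmund inequality gives $\mathbb P(|\langle X_j,\theta\rangle|\ge c)\ge c$, so $\|X^\top\theta\|\ge c\sqrt n$ except with probability $e^{-cn}$. These vectors are supported on $o(n)$ blocks, so they contain a net of any fixed radius with $e^{o(n)}$ points. The bound therefore holds for all of them.

This proves (9), and hence (a).

*Step 5: proof of (b).* Choose $\alpha_1<\alpha$ with $\alpha_1K>1$, and apply Steps 2 and 3 to the first $\lfloor\alpha_1N\rfloor$ maps. Write $b(w)=\phi\langle\mathbf 1,w\rangle/\sqrt n$. Let $\mathcal S$ be the set of $w$ with $\|w\|=\sqrt n$ and $|b(w)|\le B$ that violate no constraint of these maps at $\kappa=0$. By (6), w.h.p. the restriction on $b(w)$ excludes no solution. We show that $\mathcal S$ is so thin that the remaining maps eliminate it.

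Fix $\zeta$ with $\|\zeta\|_\infty\le\log n$, and take $\kappa=0$. On the event (G2), the Gaussian objective is at least

$$\tfrac12\|\zeta\|^2-\|\zeta\|\|w\|+c\Lambda\sqrt n\|w\|\ \ge\ \tfrac12\|\zeta\|^2.$$

By (7), with probability $1-O(n^{-9})$ the binary objective has minimum at least $\frac12\|\zeta\|^2-2n^{0.9}$ for every $b$ in a $1/n$-grid of $[-B,B]$.

For $w\in\mathcal S$, evaluate it at $tw$, with $t=\Lambda^{-1/2}$ and with the grid point nearest to $tb(w)$. The value is at most $\frac12\|tw-\zeta\|^2+Cn/\Lambda$. Thus $\langle\zeta,w\rangle\le Cn\Lambda^{-1/2}$. Applying this also to $-\zeta$, and taking an empty supremum to be zero, gives

$$\mathbb E\sup_{w\in\mathcal S}|\langle\zeta,w\rangle|=o(n),\qquad\text{uniformly over }\|\zeta\|_\infty\le\log n.\tag{11}$$

From each of the $m\asymp n$ remaining maps keep one pattern, with label $y_k$ and centred row $z_k$. The entries of $z_k$ are independent centred Bernoulli variables, independent of $y_k$. Put

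$$\Psi(w)=\frac1m\sum_k\Big(-y_k\big(\langle z_k,w\rangle/\sqrt n+b(w)\big)\Big)_+ .$$

For fixed $w$ with $\|w\|=\sqrt n$, comparison of second and fourth moments gives

$$\mathbb E\Psi(w)\ge\tfrac12\min(\phi,1-\phi)\,\mathbb E|\langle z_1,w\rangle|/\sqrt n\ge c.$$

Let $\zeta=m^{-1/2}\sum\epsilon_kz_k$, with independent random signs $\epsilon_k$. Conditional on $\mathcal S$, symmetrization and contraction give

$$\mathbb E\sup_{\mathcal S}|\Psi-\mathbb E\Psi|\le\frac C{\sqrt{mn}}\,\mathbb E\sup_{w\in\mathcal S}|\langle\zeta,w\rangle|+\frac{CB}{\sqrt m}.$$

The vector $\zeta$ is independent of $\mathcal S$. It always satisfies $\|\zeta\|_\infty\le\sqrt m$, and $\|\zeta\|_\infty\le\log n$ except with probability $O(n^{-10})$. By (11), the right side has mean $o(1)$. Hence w.h.p. $\Psi>0$ throughout $\mathcal S$, and neuron $i$ has no admissible row. ∎

Theorem 1 reduces the trade-off to the growth of $K(p)$. The crosstalk field $\langle\xi,f_x\rangle$ fluctuates by about $\sqrt s$ over a distance $s$, like Brownian motion. After correction it must change sign close to the sphere $|x|=r$. On the circle this sphere consists of two points. For $D\ge2$ it carries about $s^{-(D-1)}$ modes of wavelength $s$, and cancelling a mode has a cost of order one. The next theorem determines how many modes must be cancelled.

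**Theorem 2 (Capacity–resolution law).** *There are $c,C>0$, depending only on $D$ and $r$, such that $ck\le K(p)\le Ck$ for all $p\ge2$, where*

$$k=\begin{cases}\log p,&D=1,\\ p^{1/2}(\log p)^{-1/4},&D=2,\\ p^{2(D-1)/(3D-2)},&D\ge3.\end{cases}$$

*Consequently $\alpha_c(p)\asymp1/k$, and (2) is false for every $D\ge2$.*

**Proof.** Constants now depend only on $D$ and $r$. The function $K$ is nondecreasing and $K(1)\ge\min(\phi,1-\phi)$, so we may take $p$ large. Put $\delta_0=\frac14\min(r,\frac12-r)$ and $t(x)=\big||x|-r\big|$, and let $y(x)$ be the label of $x$. For $D\ge2$ put $s=k^{-1/(D-1)}$. We repeatedly use

$$\|f_x-f_{x'}\|^2=\|\chi_x-\chi_{x'}\|^2\le C|x-x'|.\tag{12}$$

Steps 1 and 2 prove the upper bound, and Steps 3 to 5 prove the lower bound.

*Step 1: a steep signal with the correct sign.* For $\delta\le\delta_0$, let $\nu_\delta$ be the uniform probability density on the ball of radius $\delta$ around $0$. Then $\langle\nu_\delta,\chi_x\rangle$ is a nonincreasing function of $|x|$.

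The overlap of two balls decreases with the distance between their centres at a rate equal to the $(D-1)$-volume of the disc bounded by the intersection of their spheres. For $D=1$ the rate is $1$. When $t(x)\le\delta/4$ this disc has radius at least $\delta/2$, so the slope of $\langle\nu_\delta,\chi_x\rangle$ is at most $-c/\delta$ there. Subtracting the value at $|x|=r$ gives a function $T_\delta$ with

$$y(x)T_\delta(x)\ge c\min(t(x)/\delta,1).$$

For a set $\Delta$ of radii of the form $2^{-j}\delta_0$ and an amplitude $M$, let

$$u_0=M\sum_{\delta\in\Delta}\delta^{D/2}\nu_\delta,\qquad T=M\sum_{\delta\in\Delta}\delta^{D/2}T_\delta.$$

Then $T(x)=\langle u_0,f_x\rangle+b_0$ for a deterministic $b_0$. Since $\langle\nu_\delta,\nu_{\delta'}\rangle=C\max(\delta,\delta')^{-D}$, we have $\|u_0\|^2\le CM^2|\Delta|$. Choose the parameters as follows.

| $D$ | Radii in $\Delta$ | $M$ | Lower bound on $yT$ |
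|---|---|---|---|
| $1$ | all in $[1/p,\delta_0]$ | a large constant | $cM\min(\sqrt t,\ t\sqrt p)$ |
| $2$ | all in $[p^{-1/8},\delta_0]$ | $\sqrt{k/\log p}$ | $cS\min(t,p^{-1/8})$, where $S=\sqrt{k\log p}$ |
| $\ge3$ | $\delta_0$ only | $\sqrt k$ | $cS\min(t,p^{-1/8})$, where $S=\sqrt k$ |

In each case $\|u_0\|^2\le Ck$.

*Step 2: cancelling the coarse modes of the crosstalk.* Let $\gamma$ be a standard Gaussian measure. We use two facts.

- For a closed set $\mathcal C$, Talagrand's transportation inequality [5] gives $\mathbb E\operatorname{dist}(\xi,\mathcal C)^2\le2\log(1/\gamma(\mathcal C))$.
- For symmetric closed convex sets, the Gaussian correlation inequality [6] gives $\gamma(\bigcap\mathcal C_j)\ge\prod\gamma(\mathcal C_j)$.

Take an $s$-net of the sphere $|x|=r$ with at most $Ck$ points. For $D=1$ take the two points $\pm r$. Let $P$ be the orthogonal projection onto the span of the corresponding functions $f_z$. By (12),

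$$\|(I-P)f_x\|^2\le C(s+t(x)),$$

where $s$ is read as $0$ when $D=1$. Given the positions, set

$$\mathcal C=\{z:\ |\langle z,(I-P)f_{x_\mu}\rangle|\le|T(x_\mu)|\ \text{ for all }\mu\}.$$

Let $z$ be the point of $\mathcal C$ nearest to $\xi$, and let $u=u_0-P\xi+(I-P)(z-\xi)$. Then $\xi+u=u_0+(I-P)z$, so $u$ is feasible in (3) with $b=b_0$ and $\kappa=0$. Therefore

$$K(p)\le Ck+C\,\mathbb E\log(1/\gamma(\mathcal C)).\tag{13}$$

Write $J(a)=-\log\mathbb P(|g|\le a)$ for a standard normal $g$. This function is decreasing, has a Gaussian tail, and satisfies $\int_0^\infty(1+a)J(a)\,da<\infty$. The variable $t(x_\mu)$ has bounded density on $[0,\delta_0]$.

For $D\ge2$, apply the correlation inequality to the $p$ slabs that define $\mathcal C$. Separate the ranges $t\le s$, $s<t\le p^{-1/8}$ and $t>p^{-1/8}$, and note that $S\ge p^{1/4}$. This gives

$$\mathbb E\log\frac1{\gamma(\mathcal C)}\le Cp\Big[\int_0^\infty J\Big(\frac{cSt}{\sqrt s}\Big)dt+\int_0^\infty J(cS\sqrt t)\,dt+J(cp^{1/8})\Big]\le Cp\Big(\frac{\sqrt s}S+\frac1{S^2}\Big)+C.$$

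We have $1/S\le\sqrt s$, and the definition of $k$ gives exactly $p\sqrt s/S=k$. So (13) is at most $Ck$.

For $D=1$, split $\{t\ge1/p\}$ into $O(\log p)$ intervals, on each of which $t$ varies by a factor of at most two. The process $\langle\xi,(I-P)f_x\rangle$ vanishes at $\pm r$, and its increments obey (12). By Dudley's bound, the expected supremum of its absolute value on such an interval is at most $C\sqrt t$. For large $M$, all constraints from that interval therefore hold with probability at least $1/2$.

The positions with $t<1/p$, treated one at a time, contribute at most $Cp\int_0^\infty J(c\sqrt{pt})\,dt\le C$. The correlation inequality and (13) give $K(p)\le C\log p$.

*Step 3: a volume criterion for the lower bound.* Fix the positions. Suppose that $v_1,\dots,v_m$ are positive multiples of differences $\chi_{x_\mu}-\chi_{x_\nu}$ with $y_\mu=1$ and $y_\nu=-1$, and that

$$\|v_i\|\le C,\qquad\det(\langle v_i,v_j\rangle)\ge c^m,\qquad\Big\|\sum_iv_i\Big\|^2\le Cm.\tag{14}$$

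We claim that $\mathbb E_\xi\,e(b,0)\ge c'm$ for every $b$.

Any feasible $u$ satisfies $\langle\xi+u,v_i\rangle\ge0$, because $b$ cancels in each difference. Hence $\|u\|\|z\|\ge-\langle\xi,z\rangle$ for every $z$ in the parallelotope $\Pi=\{\sum a_iv_i:0\le a_i\le1\}$. A uniform point of $\Pi$ has mean squared norm

$$\tfrac14\Big\|\sum v_i\Big\|^2+\tfrac1{12}\sum\|v_i\|^2\le Cm.$$

So the intersection $\Pi'$ of $\Pi$ with a centred ball of radius $C\sqrt m$ has $m$-dimensional volume at least $\frac12c^{m/2}$.

Urysohn's inequality [7] says that a ball has the least mean width among convex bodies of a given volume. It gives

$$\mathbb E\sup_{z\in\Pi'}\langle-\xi,z\rangle\ge cm\operatorname{vol}(\Pi')^{1/m}\ge cm.$$

Thus $\mathbb E\|u\|\ge c\sqrt m$, which proves the claim. It remains to find, with probability at least $c$, a family satisfying (14) with $m\ge ck$.

*Step 4: two estimates for nearby balls.* Let $D\ge2$, and fix $x_*$ with $|x_*|=r$. We consider only centres within $\delta_0$ of $x_*$. Their balls lie in a common ball of radius less than $1/2$, so we may compute in $\mathbb R^D$.

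The first estimate is that centres $z_i$ at mutual distances at least $\eta$, where $\eta\le1$, satisfy

$$\Big\|\sum a_i\chi_{z_i}\Big\|^2\ge c\eta\sum a_i^2.\tag{15}$$

Call a set $E\subset\mathbb R^D$ *thick* if its intersection with every cube of some fixed side has measure bounded below. The Logvinenko–Sereda theorem [8] states that $\int|\hat F|^2\le C\int_E|\hat F|^2$ for such a set and all $F\in L^2$ supported in a fixed ball.

By the large-argument asymptotics of Bessel functions, $|\hat\chi_0(\omega)|^2\ge c(1+|\omega|)^{-D-1}$ on a union $E$ of equally spaced spherical shells of equal width. This set is thick.

Take a smooth bump $\psi$ supported in the ball of radius $1/2$, and put $F=\sum a_i\psi((\cdot-z_i)/\eta)$. The bumps are disjoint, so $\|F\|^2=c\eta^D\sum a_i^2$. Also

$$|\hat\psi(\eta\omega)|^2\le C(1+\eta|\omega|)^{-D-1}\le C\eta^{-D-1}(1+|\omega|)^{-D-1}.$$

Therefore

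$$\eta^D\sum a_i^2\le C\eta^{D-1}\int_E|\hat\chi_0(\omega)|^2\Big|\sum_ja_je^{-2\pi\mathrm i\langle z_j,\omega\rangle}\Big|^2d\omega\le C\eta^{D-1}\Big\|\sum a_i\chi_{z_i}\Big\|^2,$$

which is (15).

The second estimate is that, if $|x-q|\le\tau$, $|x'-q'|\le\tau$ and $|q-q'|\ge4\tau$, then

$$|\langle\chi_x-\chi_q,\ \chi_{x'}-\chi_{q'}\rangle|\le C\tau^2/|q-q'|.\tag{16}$$

Indeed, $\langle\chi_0,\chi_h\rangle$ is a function of $\rho=|h|$ with derivative $-C(r^2-\rho^2/4)^{(D-1)/2}$, which is smooth on $[0,r]$. Its Hessian in $h$ therefore has norm at most $C/|h|$. The inner product in (16) is a mixed second difference of this function.

*Step 5: choosing the vectors.* Let $D\ge2$ and $\tau=k/p$. Put $\Theta=\log p$ if $D=2$, and $\Theta=1$ if $D\ge3$. The definition of $k$ gives

$$s^{D-1}\tau=1/p,\qquad\tau^2k\Theta=s,\qquad\tau=o(s).\tag{17}$$

On the sphere $|x|=r$, within $\delta_0/2$ of $x_*$, choose $\asymp k$ points $z_i$ at mutual distances at least $10s$. Over the cap of radius $s$ around $z_i$, form an inner box $r-\tau<|x|<r$ and an outer box $r<|x|<r+\tau$. Each box has volume $\asymp1/p$.

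Call $i$ *good* if each of its two boxes contains exactly one position, and the radial projections of these two positions onto the sphere are at least $s/2$ apart. Denote the inner and outer positions by $x_i,x_i'$, and their projections by $q_i,q_i'$. Each index is good with probability at least $c$. The number $m$ of good indices is at most $Ck$, so $m\ge ck$ with probability at least $c$.

For good $i$, set $v_i=s^{-1/2}(\chi_{x_i}-\chi_{x_i'})$. The first condition in (14) follows from (12). The $2m$ positions are at least $s/4$ apart, so (15) bounds the Gram matrix below by $cI$. This gives the second condition. For the third, write

$$\sqrt s\sum v_i=\sum(\chi_{q_i}-\chi_{q_i'})+\sum(\chi_{x_i}-\chi_{q_i})-\sum(\chi_{x_i'}-\chi_{q_i'}).$$

Condition on which positions lie in which boxes and on which indices are good. The pairs $(q_i,q_i')$ are then independent, and each pair is exchangeable. The first sum therefore has independent centred terms, and its mean squared norm is at most $Cms$.

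For $\rho\ge s$, at most $Ck\rho^{D-1}$ of the $z_j$ lie within $\rho$ of $z_i$. Summing over dyadic $\rho$ gives $\sum_{j\ne i}|z_i-z_j|^{-1}\le Ck\Theta$. By (12), (16) and (17), each of the other two sums has squared norm at most

$$Cm\tau+Cm\tau^2k\Theta\le Cms.$$

By Markov's inequality, the third condition holds with conditional probability at least $1/2$. Step 3 now gives $K(p)\ge ck$.

Finally, let $D=1$. There are $\asymp\log p$ scales $t_j=4^{-j}$ in $[1/p,\delta_0]$. Call $j$ good if there are positions $r-a_j$ and $r+a_j'$ with $a_j,a_j'\in[t_j,2t_j]$. Each scale is good with probability at least $c$, so $m\ge c\log p$ scales are good with probability at least $c$. For these, put

$$v_j=t_j^{-1/2}(\chi_{r-a_j}-\chi_{r+a_j'})=t_j^{-1/2}(1_{I_j}-1_{I_j+2r}),\qquad I_j=[-a_j,a_j'].$$

Then $|\langle v_i,v_j\rangle|\le C2^{-|i-j|}$, which gives the first and third conditions in (14). On $(t_j/2,t_j)$, the function $v_j$ equals $t_j^{-1/2}$, while every $v_i$ with $i>j$ vanishes. So $v_j$ is at distance at least $c$ from their span, which gives the determinant condition. Hence $K(p)\ge c\log p$. ∎

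In terms of the spacing $\varepsilon=p^{-1/D}$ between stored positions, the capacity is of order $1/|\log\varepsilon|$ in one dimension, $\varepsilon|\log\varepsilon|^{1/4}$ in two dimensions, and $\varepsilon^{12/7}$ in three. The manifold structure still helps. Compared with the capacity of order $1/p$ for groups of $p$ unrelated patterns, it gains a factor of at least $cp^{1/3}$ in every dimension.

## Previous Works

The capacity of a perceptron for independent patterns goes back to Cover [9] and Gardner [10]. Gardner's formula was proved by Shcherbina and Tirozzi [11], and Stojnic [12] gave the Gaussian comparison argument that Step 2 of Theorem 1 follows. Replica calculations cover correlated pairs of patterns [13] and manifolds that each carry a single label [14]. In the present problem the label changes within each manifold, and the boundary between the two labels determines the capacity.

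Storage of several spatial maps with Hebbian weights was analysed by Battaglia and Treves [15] and by Monasson and Rosay [16]. Barra et al. [17] recently treated dense networks with higher-order couplings.

The closest work is that of Battista and Monasson [1], who introduced this model and the question of how optimal capacity depends on resolution. They derived a formula of the form $1/K(p)$ by the replica method and found it intractable for large $p$. They obtained (2) from a second calculation, which drops terms of order three and higher in the couplings. Theorem 1 establishes the single-map formula rigorously. Theorem 2 evaluates it and shows that the second calculation is not asymptotically exact when $D\ge2$. We know of no earlier rigorous determination of this trade-off in any dimension.

Several techniques above are adapted from other settings. The transfer to binary patterns combines Chatterjee's form of the Lindeberg method [18] with delocalization of the minimizer, as in Han and Shen [19]. Related universality theorems hold for max-margin classifiers [20] and for logistic regression with dependent data [21]. The treatment of nearly sparse vectors follows Rudelson and Vershynin [22], and Step 5 of Theorem 1 uses the idea of Mendelson's small-ball method [23]. Inequality (15) is a form of local nondeterminism, proved by a Fourier argument in the manner of Pitt [24].

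## Conclusion

An optimally trained place-cell network has a sharp capacity at every resolution. In dimension two and above, that capacity falls as a power of the number of stored positions. The exponent comes from balancing three costs: steepening the signal across the boundary of a place field, cancelling the coarse modes of crosstalk on that boundary, and correcting the positions that lie closest to it.

Theorem 2 leaves the leading constants undetermined, including the constant in (2) for $D=1$. Our results also take $N\to\infty$ before $p\to\infty$ and concern place fields with sharp edges. Smooth tuning curves produce smoother crosstalk, and their capacity–resolution law remains open.
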